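\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\def\DQ{D_{\mathrm{Q}}}
\def\KL{D_{\mathrm{KL}}}
\def\Qchi{\mathsf{Q}^{-1}_{\chi^2_{k-1}}(\epsilon)}

\begin{document}

\title{Second-Order Asymptotics of Quantum Two-Sample Tests: Non-Invariant Tests Win at Almost Every Alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantum two-sample testing, one receives $n$ copies of each of two unknown states on $\mathbb{C}^k$ and must decide whether the states are equal. This paper studies the type-II error $\beta_n$ at fixed full-rank alternatives when the type-I error is at most $\epsilon$ for every null state. First, a quantum version of the divergence test is shown to satisfy $-\ln\beta_n=2n\DQ-c\sqrt n+o(\sqrt n)$, with single-letter expressions for $\DQ$ and $c$. No unitarily invariant test, even one designed for the alternative, exceeds $2n\DQ+O(\sqrt n)$. The main result is that this limit disappears without invariance. For every sequence $m_n=o(n)$, there is one sequence of tests with vanishing type-I error such that $-\ln\beta_n\ge 2n\DQ+m_n$ for all sufficiently large $n$. This holds at almost every alternative, and at every noncommuting full-rank alternative when $k=2$. How large $n$ must be depends on the alternative. The margin cannot be made linear in $n$, and no margin beyond order $\sqrt n$ is possible classically.
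\end{abstract}

\section{Introduction}
A two-sample test decides whether two sources, known only through $n$ samples each, are identical. For classical sources $P_1,P_2$ on $k$ letters, Gutman's test \cite{Gut89} thresholds the Jensen--Shannon (JS) divergence between the two types. In Stein's regime, its type-II error $\beta_n$ has exponent $2D_{\mathrm B}$, where $D_{\mathrm B}$ is the Bhattacharyya distance \cite{ZTM20}, and no test has a larger exponent \cite{Zhu21}. Harsha, Ravi, and Koch \cite{HRK26} refined this to
\begin{equation}
-\ln\beta_n=2nD_{\mathrm B}(P_1,P_2)-\sqrt{nV\,\Qchi}+o(\sqrt n) \label{eq:classical}
\end{equation}
for a variance $V$, and proved the same expansion for every invariant divergence. They asked whether non-invariant divergences can improve the second-order term, as they do at some alternatives in the one-sample problem \cite{HRK25}. Classically, only the coefficient of $\sqrt n$ is at stake, since every test obeys $-\ln\beta_n\le 2nD_{\mathrm B}+O(\sqrt n)$ at every alternative; see \eqref{eq:markov}.

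We study the analogous question for quantum sources, where the hypotheses are
\begin{equation*}
H_0\colon\rho_1=\rho_2\qquad\text{vs.}\qquad H_1\colon\rho_1\ne\rho_2
\end{equation*}
and the natural invariance is under a common change of basis. When both hypotheses are simple, the second-order term has order $\sqrt n$, as in the classical case \cite{TH13,Li14}. The closest results for an unknown alternative concern the first-order term of the one-sample problem. Hayashi and Fang \cite{HF26} showed that the reverse sandwiched relative entropy is the optimal exponent against a phase orbit of alternatives. Ferrezuelo-Oteo, Vazquez-Vilar, and Koch \cite{FVK26} showed that it is the best unitarily invariant exponent that can be guaranteed universally. The same quantity is the rate function of Keyl's state estimator \cite{Keyl06}. For two unknown states, B\u{a}descu, O'Donnell, and Wright \cite{BOW19} studied the sample complexity. Our first-order term $2\DQ$ is the two-sample counterpart of the exponent in \cite{HF26,FVK26}. Our contribution concerns what lies beyond it.

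All results are for finite dimension and full-rank alternatives.
\begin{itemize}
\item We construct unitarily invariant divergence tests and determine their second-order asymptotics at every alternative (Theorem~\ref{thm:div}). For invariant divergences, \eqref{eq:classical} persists with $k-1$ degrees of freedom, although a state has $k^2-1$ parameters.
\item No unitarily invariant test exceeds $2n\DQ+O(\sqrt n)$. For arbitrary tests, this bound holds for the average of $-\ln\beta_n$ over each unitary orbit (Theorem~\ref{thm:conv}).
\item Nevertheless, for every $m_n=o(n)$, one sequence of non-invariant tests eventually exceeds $2n\DQ+m_n$ at every noncommuting alternative that has finitely many least favorable states (Theorem~\ref{thm:main}). This covers almost every alternative, and every noncommuting alternative for qubits.
\end{itemize}

The last result shows that, although $2\DQ$ is the optimal universal exponent, the problem has no pointwise second-order limit at any sublinear scale. Like the superefficiency of Hodges' estimator, the gain is not uniform in the parameter. In regular estimation problems, however, superefficiency is confined to a null set \cite[Ch.~8]{vdV98}, whereas here it occurs almost everywhere and is unbounded.

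Section~\ref{sec:setting} formulates the problem, and Section~\ref{sec:tests} defines the divergence tests. Section~\ref{sec:lf} relates the problem to a family of classical ones. Sections~\ref{sec:inv} and~\ref{sec:noninv} treat invariant and non-invariant tests. The proofs are in the appendices.

\section{Problem Formulation}
\label{sec:setting}
Fix $k\ge2$ and $\epsilon\in(0,1)$. A test is an operator $0\le T_n\le I$ on $(\mathbb C^k)^{\otimes 2n}$, which corresponds to accepting $H_0$. Its errors are
\begin{equation*}
\alpha_n(T_n)\triangleq\sup_\sigma\Tr[(I-T_n)\sigma^{\otimes2n}],\qquad
\beta_n(T_n|\rho_1,\rho_2)\triangleq\Tr[T_n(\rho_1^{\otimes n}\otimes\rho_2^{\otimes n})]
\end{equation*}
where the supremum is over all states. An \emph{alternative} is a pair of distinct full-rank states, and ``almost every'' refers to Lebesgue measure on such pairs. A test is \emph{unitarily invariant} if it commutes with $U^{\otimes 2n}$ for every unitary $U$.

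\subsection{Notation}
We write $dU$ for the Haar probability measure, $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms, $H$ for the Shannon entropy, and $a^w\triangleq\prod_ia_i^{w_i}$. The inverse tail probabilities of the standard normal and chi-square laws are $\mathsf Q^{-1}$ and $\mathsf Q^{-1}_{\chi^2_{k-1}}$. Positive constants $c,C$ and the constants in $O(\cdot)$ may depend on $k$, $\epsilon$, the divergence, and the alternative. They do not depend on $n$, on $U$, or on measurement outcomes.

\section{Divergence-Based Quantum Two-Sample Tests}
\label{sec:tests}
\subsection{Divergence}
\begin{definition}
A \emph{divergence} is a function $D(R\|R')\in[0,\infty]$ of two distributions on $\{1,\dots,k\}$ with the following property. For every strictly positive $P$, there is a positive-definite quadratic form $A_P$ on the zero-sum vectors such that $D(R\|R')=(1+o(1))A_P(R-R')$ as $R,R'\to P$. The divergence is \emph{invariant} if $A_P(x)=\eta\sum_ix_i^2/P_i$ for a constant $\eta>0$.
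\end{definition}

This includes the smooth divergences of \cite{HRK26}. Let $G_P$ be a centered Gaussian vector with covariance $2(\diag(P)-PP^{\mathsf T})$, and define $q_D(P)$ by $\Pr[A_P(G_P)>q_D(P)]=\epsilon$. Set
\begin{equation*}
\mathcal E_D(P)\triangleq\Bigl\{x\colon\sum_ix_i=0,\ A_P(x)\le q_D(P)\Bigr\},\qquad
h_D(P,f)\triangleq\max_{x\in\mathcal E_D(P)}\langle f,x\rangle .
\end{equation*}
For invariant $D$, the variable $A_P(G_P)/(2\eta)$ is $\chi^2_{k-1}$, and the Cauchy--Schwarz inequality gives
\begin{equation}
h_D(P,f)=\sqrt{2\operatorname{Var}_P(f)\,\Qchi}. \label{eq:hinv}
\end{equation}

\subsection{Young Diagrams and Types}
By Schur--Weyl duality, $(\mathbb C^k)^{\otimes N}=\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal S_\lambda$. Here $\lambda$ ranges over the partitions of $N$ into at most $k$ parts, and $\mathcal V_\lambda$ and $\mathcal S_\lambda$ are irreducible representations of $GL_k$ and of the symmetric group, of dimensions $v_\lambda$ and $s_\lambda$. Let $\Pi_\lambda$ project onto the summand $\lambda$. Let $E_w$ project onto the span of the standard basis words with letter counts $w$. We use the following standard facts \cite{Har05,GW09}.
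\begin{itemize}
\item[(F1)] $v_\lambda\le(N+1)^{k^2}$ and $(N+k)^{-k^2}e^{NH(\lambda/N)}\le s_\lambda\le e^{NH(\lambda/N)}$.
\item[(F2)] $\Pi_\lambda$ and $E_w$ commute, and $\Pi_\lambda E_w\ne0$ only if $\lambda$ majorizes $w$.
\item[(F3)] $\Pi_\lambda E_\lambda$ projects onto the highest-weight vector of $\mathcal V_\lambda$ tensored with $\mathcal S_\lambda$. An upper triangular matrix $X$ multiplies this vector by $\prod_iX_{ii}^{\lambda_i}$. A tensor product of highest-weight vectors is a highest-weight vector. Moreover, $v_\lambda\int U^{\otimes N}\Pi_\lambda E_\lambda U^{\dagger\otimes N}dU=\Pi_\lambda$.
\item[(F4)] Let $X_{ii'}$ be the sum over the $N$ sites of the matrix unit $|i\rangle\langle i'|$. On the range of $\Pi_\lambda$, the operator $\sum_{i,i'}X_{ii'}^\dagger X_{ii'}$ equals $\sum_i\lambda_i(\lambda_i+k+1-2i)$.
\end{itemize}

\subsection{Divergence Tests}
Let $\lambda,\lambda'$ be partitions of $n$, and let $w,w'$ be letter counts of words of length $n$ such that $\mu=w+w'$ is a partition. Define
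\begin{equation*}
M_{\lambda\lambda'ww'}\triangleq v_\mu\int U^{\otimes2n}\,\Pi_\mu(\Pi_\lambda E_w\otimes\Pi_{\lambda'}E_{w'})\Pi_\mu\,U^{\dagger\otimes2n}\,dU .
\end{equation*}
By (F3), the sum of these operators over $w+w'=\mu$ is the projector $\Pi_{\lambda\lambda'\mu}\triangleq(\Pi_\lambda\otimes\Pi_{\lambda'})\Pi_\mu$. They therefore form a measurement. It refines the three-diagram measurement used in \cite{BOW19}; diagrams and types were also combined in \cite{Hay24}. Put
\begin{align*}
J&\triangleq2nH(\mu/2n)-nH(\lambda/n)-nH(\lambda'/n)\\
\mathcal G_n&\triangleq\{(\lambda,\lambda',\mu)\colon\Pi_{\lambda\lambda'\mu}\ne0,\ J\le5k^2\ln(2n+k)\}.
\end{align*}

\begin{lemma}\label{lem:null}
Under every null state, $(\lambda,\lambda',\mu)\in\mathcal G_n$ with probability at least $1-1/n$. Given $\mu$, the pair $(w,w')$ has the hypergeometric law $\binom nw\binom n{w'}/\binom{2n}\mu$.
\end{lemma}
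\begin{IEEEproof}
See Appendix~\ref{app:aux}.
\end{IEEEproof}

For $n>1/\epsilon$, let $r_n(\mu)$ be the smallest $r\in[0,\infty]$ such that $D(w/n\|w'/n)>r$ has probability at most $\epsilon-1/n$ under this law. The \emph{divergence test} $T_n^D$ is the following.
\begin{center}
Perform the measurement $M$. Accept $H_0$ if, and only if, $(\lambda,\lambda',\mu)\in\mathcal G_n$ and $D(w/n\|w'/n)\le r_n(\mu)$.
\end{center}
By Lemma~\ref{lem:null}, $\alpha_n(T_n^D)\le\epsilon$. The test is unitarily invariant for every divergence $D$, invariant or not.

\section{Least Favorable States and Classical Two-Sample Testing}
\label{sec:lf}
Fix an alternative. For a unitary $U$, take the Cholesky factorizations $U^\dagger\rho_jU=L_jL_j^\dagger$, with $L_j$ lower triangular with positive diagonal. The \emph{pivots} are $a_i\triangleq(L_1)_{ii}^2$ and $b_i\triangleq(L_2)_{ii}^2$. With entrywise operations, define
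\begin{equation*}
F(U)\triangleq\sum_i\sqrt{a_ib_i},\quad P_U\triangleq\frac{\sqrt{ab}}{F(U)},\quad f_U\triangleq\frac12\ln\frac ab,\quad V(U)\triangleq2\operatorname{Var}_{P_U}(f_U)
\end{equation*}
so that
\begin{equation}
a=F(U)P_Ue^{f_U},\qquad b=F(U)P_Ue^{-f_U}. \label{eq:tilt}
\end{equation}
Let $F^*\triangleq\max_UF(U)$, and let $\mathcal U^*$ be the compact set of maximizers for which $P_U$ is nonincreasing. Set
\begin{equation*}
\DQ\triangleq-\ln F^*,\qquad V^*\triangleq\max_{U\in\mathcal U^*}V(U).
\end{equation*}
We call the states $\sigma_U\triangleq U\diag(P_U)U^\dagger$, $U\in\mathcal U^*$, \emph{least favorable}. They play the role of the distribution $P^*$ in \cite{HRK26}. Finally, let
\begin{equation*}
\tau_j\triangleq UL_j\diag(P_U)L_j^{-1}U^\dagger,\qquad\Delta_U\triangleq\tau_1-\tau_2 .
\end{equation*}

\begin{proposition}\label{prop:lf}
The following statements hold.
\begin{itemize}
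\item[(a)] For every alternative, $\mathcal U^*$ is nonempty and $\DQ>0$.
\item[(b)] If $\rho_j=\diag(P_j)$ with $P_1$ and $P_2$ both nonincreasing, then $(a,b)=(P_1,P_2)$ for every $U\in\mathcal U^*$. In particular, $\DQ=D_{\mathrm B}(P_1,P_2)$.
\item[(c)] For $U\in\mathcal U^*$, the matrix $\Delta_U$ depends on $U$ only through $\sigma_U$. It is nonzero if $\rho_1$ and $\rho_2$ do not commute.
\item[(d)] Almost every alternative has exactly one least favorable state, and this state has simple spectrum. For $k=2$, this holds for every noncommuting alternative.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:lf}.
\end{IEEEproof}

Given a test $T_n$ and a unitary $W$, let $\varphi_W(x^n,y^n)$ be the diagonal entry of $W^{\dagger\otimes2n}T_nW^{\otimes2n}$ at the word $(x^n,y^n)$. This is the acceptance probability of a classical two-sample test whose type-I error is at most $\alpha_n(T_n)$. Let $\mathbb E_P$ denote expectation when all $2n$ letters are i.i.d.\ with law $P$. Let $G_n$ be $\sqrt n$ times the difference of the types of $X^n$ and $Y^n$. Under $P$, it converges in distribution to $G_P$.

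\begin{proposition}\label{prop:red}
For every test $T_n$ and all unitaries $U,W$, with $W_\theta\triangleq W\diag(e^{\mathrm i\theta},\dots,e^{\mathrm ik\theta})U^\dagger$,
\begin{equation}
\frac1{2\pi}\int_0^{2\pi}\ln\beta_n(T_n|W_\theta\rho_1W_\theta^\dagger,W_\theta\rho_2W_\theta^\dagger)\,d\theta
\ge2n\ln F(U)+\ln\mathbb E_{P_U}\bigl[\varphi_We^{\sqrt n\langle f_U,G_n\rangle}\bigr]. \label{eq:red}
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:conv}. Phase orbits were used for first-order converses in \cite{HF26,FVK26}.
\end{IEEEproof}

\section{Asymptotics of Unitarily Invariant Tests}
\label{sec:inv}
\begin{theorem}\label{thm:div}
For every divergence $D$ and every alternative,
\begin{equation}
-\ln\beta_n(T_n^D|\rho_1,\rho_2)=2n\DQ-\sqrt n\sup_{U\in\mathcal U^*}h_D(P_U,f_U)+o(\sqrt n). \label{eq:gen}
\end{equation}
If $D$ is invariant, the right-hand side equals
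\begin{equation}
2n\DQ-\sqrt{nV^*\,\Qchi}+o(\sqrt n). \label{eq:inv}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:div}.
\end{IEEEproof}

For the pairs in Proposition~\ref{prop:lf}(b), expression \eqref{eq:inv} coincides with \eqref{eq:classical}. Non-invariant divergences cause no difficulty here, because the threshold adapts to the observed $\mu$.

\begin{theorem}\label{thm:conv}
Let $\{T_n\}$ be any tests with $\alpha_n(T_n)\le\epsilon$ for all large $n$.
\begin{itemize}
\item[(a)] For every alternative,
\begin{equation}
\int-\ln\beta_n(T_n|W\rho_1W^\dagger,W\rho_2W^\dagger)\,dW\le2n\DQ-\sqrt{nV^*}\,\mathsf Q^{-1}(\epsilon)+o(\sqrt n). \label{eq:conv}
\end{equation}
For unitarily invariant tests, the left-hand side is $-\ln\beta_n(T_n|\rho_1,\rho_2)$.
\item[(b)] Suppose the tests are unitarily invariant and $-\ln\beta_n$ is at least \eqref{eq:inv} at every alternative. Then it equals \eqref{eq:inv} at every alternative whose least favorable states have simple spectrum, and hence almost everywhere.
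\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

\section{Asymptotics of Non-Invariant Tests}
\label{sec:noninv}
The average in \eqref{eq:conv} might suggest that a non-invariant test can gain at some alternatives only by losing at others. Our main result shows that the losing set can move with $n$, so that almost every alternative eventually leaves it for good.

\begin{theorem}\label{thm:main}
Let $m_n=o(n)$. There are tests $\{T_n\}$, depending only on $k$ and $\{m_n\}$, with the following properties.
\begin{itemize}
\item[(a)] $\alpha_n(T_n)\to0$.
\item[(b)] At every alternative, $-\ln\beta_n(T_n|\rho_1,\rho_2)\ge2n\DQ-o(n)$.
\item[(c)] At every noncommuting alternative with finitely many least favorable states,
\begin{equation}
-\ln\beta_n(T_n|\rho_1,\rho_2)\ge2n\DQ+m_n\qquad\text{for all }n\ge n_0(\rho_1,\rho_2). \label{eq:main}
\end{equation}
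\end{itemize}
In particular, \eqref{eq:main} holds at almost every alternative, and at every noncommuting alternative if $k=2$.
\end{theorem}
\begin{IEEEproof}
Section~\ref{sub:outline} gives the idea, and Appendix~\ref{app:main} gives the proof.
\end{IEEEproof}

At these alternatives, one universal sequence of tests thus beats the best unitarily invariant test designed for that alternative by a factor $e^{m_n-O(\sqrt n)}$. The theorem is sharp in three respects.
\begin{enumerate}
\item \emph{The margin cannot be linear.} By \eqref{eq:conv} and Fatou's lemma, $\varliminf_n(-\frac1n\ln\beta_n)$ has average at most $2\DQ$ over each orbit. By Fubini's theorem, if it is at least $2\DQ$ almost everywhere, then it equals $2\DQ$ almost everywhere.
\item \emph{The gain cannot be uniform.} If $m_n/\sqrt n\to\infty$, then \eqref{eq:conv} forces $n_0$ to be unbounded on every orbit.
\item \emph{Some commuting pairs must be excluded.} For the pairs in Proposition~\ref{prop:lf}(b) and $U=W=I$, the integrand in \eqref{eq:red} is constant. By \eqref{eq:markov}, every test then satisfies $-\ln\beta_n\le2n\DQ+O(\sqrt n)$.
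\end{enumerate}
For $k\ge3$, we do not know whether the finiteness assumption in (c) can be removed.

\subsection{Proof Outline of Theorem~\ref{thm:main}}
\label{sub:outline}
Let $\Pi$ be the sum of the projectors $\Pi_{\lambda\lambda'\mu}$ over $\mathcal G_n$. For an observable $Z$, let $S$ be the difference between its averages over the two samples. Up to normalization, the test is $\Phi\Pi\Phi^\dagger$, where $\Phi=p(S)^{m_n}$ for a polynomial $p(z)=1+O(z^3)$. On the range of $\Pi$, the observable $S$ is concentrated near zero, so $\Phi$ has almost no effect on the type-I error.

In the exponentially small amplitude that causes a type-II error, $S$ behaves differently. It acts like the complex number $\Tr[Z\Delta_U^\dagger]$, which is a weak value in the sense of \cite{AAV88}. Hence $\Phi$ multiplies that amplitude by roughly $p(\Tr[Z\Delta_U^\dagger])^{m_n}$. A well-known application of Runge's theorem \cite[Ch.~13]{Rud87} gives polynomials that equal $1$ at the origin and are eventually small at every other point. We let $p$ and $Z$ change slowly with $n$, so that every $\Delta_U\ne0$ is eventually suppressed.

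This also explains the role of invariance. The matrix $U^\dagger\Delta_UU$ is strictly lower triangular, so no conjugation-invariant polynomial distinguishes $\Delta_U$ from zero.

\appendices

\section{Proof of Proposition~\ref{prop:lf}}
\label{app:lf}
For an interval $\mathsf I\subseteq\{1,\dots,k\}$, let $B_{j,\mathsf I}\triangleq(L_j)_{\mathsf{II}}(L_j)_{\mathsf{II}}^\dagger$. This is a Schur complement in a leading principal submatrix of $U^\dagger\rho_jU$. Its eigenvalues therefore lie between the extreme eigenvalues of $\rho_j$. Its pivots are those indexed by $\mathsf I$, and they lie between its own extreme eigenvalues. Rotating the columns of $U$ indexed by $\mathsf I$ conjugates $B_{1,\mathsf I}$ and $B_{2,\mathsf I}$ by a common unitary and leaves all other pivots unchanged.

Given a partition of $\{1,\dots,k\}$ into intervals, let $\tilde a,\tilde b$ be obtained by replacing $a,b$ by their geometric means on each interval. Define $\tilde F,\tilde P,\tilde f$ from $\tilde a,\tilde b$ as in Section~\ref{sec:lf}. Let $\delta$ be the logarithm of the largest condition number among the matrices $B_{j,\mathsf I}$.

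\begin{lemma}\label{lem:block}
For every $U$ and every such partition, $\tilde F\le F^*-c\delta^4$.
\end{lemma}
\begin{IEEEproof}
For $t_1,\dots,t_r$ in a bounded range with $\sum_it_i=0$,
\begin{equation}
\textstyle\sum_ie^{t_i}\ge r+c\max_it_i^2. \label{eq:amgm}
\end{equation}
In particular, each interval contributes at least as much to $F(U)$ as to $\tilde F$. Assume $\delta>0$, and take an interval of length $r$ that attains $\delta$, say for $j=1$. Rescale its two blocks to matrices $B_1,B_2$ of determinant one. By \eqref{eq:amgm}, $\Tr B_1/r\ge1+c\delta^2$ and $\Tr B_2/r\ge1$.

Let $\psi$ have coordinates of modulus $r^{-1/2}$ and independent uniform phases in an eigenbasis of $B_1$. Then $\psi^\dagger B_1\psi=\Tr B_1/r$ and $\mathbb E[\psi^\dagger B_2\psi]=\Tr B_2/r$. So some unit vector satisfies $(\psi^\dagger B_1\psi)(\psi^\dagger B_2\psi)\ge1+c\delta^2$. Rotate the interval so that this vector comes first. The rescaled numbers $\sqrt{a_ib_i}$ on the interval now have product one, and the logarithm of the first is at least $c\delta^2$. By \eqref{eq:amgm}, their sum is at least $r+c\delta^4$. The scale factors are bounded below, so the rotated basis has $F\ge\tilde F+c\delta^4$.
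\end{IEEEproof}

\emph{Part (a).} Let $U$ be a maximizer and $x=\sqrt{ab}$. Suppose $x_i<x_{i+1}$, and exchange columns $i$ and $i+1$. The new $i$th pivots are the lower diagonal entries of the $2\times2$ blocks, so they are at least $a_{i+1}$ and $b_{i+1}$. Thus $x_i'\ge x_{i+1}$, while $x_i'x_{i+1}'=x_ix_{i+1}$. Strict inequality would increase $F$, so the exchange just swaps $x_i$ and $x_{i+1}$. Finitely many exchanges give an element of $\mathcal U^*$.

Next, $\sum_ia_i\le\|L_1\|_2^2=1$, with equality only if $L_1$ is diagonal, and likewise for $b$. By the Cauchy--Schwarz inequality, $F^*\ge1$ would force $\rho_1=\rho_2$.

\emph{Part (b).} The product $a_1\cdots a_r$ is a principal minor of $U^\dagger\rho_1U$. By interlacing, it is at most $P_{11}\cdots P_{1r}$, with equality for $r=k$. The same holds for $b$. Hence, for $U\in\mathcal U^*$, the vector $\ln\sqrt{P_1P_2}$ majorizes $\ln\sqrt{ab}$. Since $F(U)\ge F(I)$ and the exponential is strictly convex, these vectors are equal. All the product inequalities are then equalities.

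\emph{Part (c).} Keep $U$ fixed and replace $\rho_j$ by $e^{tX_j}\rho_je^{tX_j^\dagger}$, for arbitrary matrices $X_j$. Differentiating the Cholesky factorization at $t=0$ gives $\frac{d}{dt}\ln a_i=2\operatorname{Re}(L_1^{-1}U^\dagger X_1UL_1)_{ii}$, and similarly for $b_i$. Therefore
\begin{equation}
\tfrac d{dt}\ln F(U)\big|_{t=0}=\operatorname{Re}\Tr[X_1\tau_1+X_2\tau_2]. \label{eq:grad}
\end{equation}
If $X_1=X_2$ is anti-Hermitian, the perturbation amounts to changing $U$, so \eqref{eq:grad} vanishes at a maximizer. Thus $\tau_1+\tau_2$ is Hermitian. Since $U^\dagger(\tau_1+\tau_2)U$ is also lower triangular with diagonal $2P_U$,
\begin{equation}
\tau_1+\tau_2=2\sigma_U. \label{eq:stat}
\end{equation}
Write $P=P_U$ and $P_{k+1}=0$, and let $Q_r$ project onto the first $r$ columns of $U$. Block multiplication gives
\begin{equation*}
\textstyle\tau_j=\sum_{r=1}^k(P_r-P_{r+1})\,\rho_jQ_r(Q_r\rho_jQ_r)^{-1}Q_r
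\end{equation*}
with inverses taken on the range of $Q_r$. Only spectral projectors of $\sigma_U$ occur with nonzero coefficients, which proves the first claim.

Apply Lemma~\ref{lem:block} to the maximal intervals on which $P$ is constant. Then $\tilde F=F^*$, so $\delta=0$, and the corresponding diagonal blocks of $L_1,L_2$ are scalar. If $\Delta_U=0$, then by \eqref{eq:stat} each $L_j$ commutes with $\diag(P)$ and so has no other blocks. Both $L_j$ are then diagonal, and the states commute.

\emph{Part (d).} The definitions extend to all pairs of positive-definite matrices, and rescaling either matrix changes neither $\mathcal U^*$ nor $\sigma_U$. It thus suffices to work in this space of dimension $2k^2$. There $\ln F^*$ is locally Lipschitz, hence differentiable almost everywhere. At a point of differentiability, its derivative agrees with \eqref{eq:grad} for every maximizer. This determines $\tau_1$ and $\tau_2$, and by \eqref{eq:stat} also $\sigma_U$.

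Suppose that some $\sigma_U$ has multiplicities $k_1,\dots,k_s$ with $s<k$. As shown in part (c), $L_1=N_1\diag(\sqrt a)$ and $L_2=N_2\diag(\sqrt b)$, where $a,b$ are constant on the blocks and $N_1,N_2$ are block lower triangular with identity diagonal blocks. With $P$ read as a diagonal matrix, \eqref{eq:stat} becomes $N_2P=(2P-N_1PN_1^{-1})N_2$. Since distinct blocks have distinct values of $P$, this determines the blocks of $N_2$ recursively as smooth functions of $N_1$ and $P$. Rotations within the blocks preserve this form. The pair is therefore smoothly parametrized, locally, by the eigenspaces of $\sigma_U$, by $N_1$, and by $a,b$. These have $2(k^2-\sum_ik_i^2)+2s<2k^2$ real parameters in total, so such pairs form a null set.

For $k=2$, let $r_1,r_2,u$ be the Bloch vectors of $\rho_1$, $\rho_2$, and the first column of $U$. Then $F=x+\sqrt{\det\rho_1\det\rho_2}/x$, where $4x^2=(1+r_1\cdot u)(1+r_2\cdot u)$. On the range of $x$ where $P_U$ is nonincreasing, $F$ increases strictly with $x$. So the elements of $\mathcal U^*$ maximize $x$. If the states do not commute, then $r_1,r_2$ are linearly independent, and $\ln x$ is a strictly concave function, without critical points, of the projection of $u$ onto their span. Its unique maximizer in the unit disc lies on the boundary, which determines $u$. A repeated eigenvalue would make both states scalar, which is excluded.

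\section{Proofs of Proposition~\ref{prop:red} and Theorem~\ref{thm:conv}}
\label{app:conv}
\subsection{Proof of Proposition~\ref{prop:red}}
Let $L_j(\zeta)$ have entries $\zeta^{i-i'}(L_j)_{ii'}$. Since $L_j$ is lower triangular, this is a polynomial in $\zeta\in\mathbb C$. Hence
\begin{equation*}
\zeta\mapsto\ln\bigl\|T_n^{1/2}W^{\otimes2n}\bigl(L_1(\zeta)^{\otimes n}\otimes L_2(\zeta)^{\otimes n}\bigr)\bigr\|_2^2
\end{equation*}
is subharmonic. At $\zeta=e^{\mathrm i\theta}$ it equals the integrand in \eqref{eq:red}. At $\zeta=0$ it equals $\ln\sum_{x^n,y^n}\varphi_W(x^n,y^n)\prod_la_{x_l}b_{y_l}$, which by \eqref{eq:tilt} is the right-hand side of \eqref{eq:red}. The sub-mean-value inequality completes the proof.

\subsection{Proof of Theorem~\ref{thm:conv}}
Any classical test with $\mathbb E_P[\varphi]\ge1-\epsilon$ satisfies, for every $t$,
\begin{equation}
e^{-\sqrt nt}\,\mathbb E_P\bigl[\varphi e^{\sqrt n\langle f,G_n\rangle}\bigr]
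\ge\mathbb E_P\bigl[\varphi\,\mathbf 1\{\langle f,G_n\rangle>t\}\bigr]
\ge\Pr[\langle f,G_n\rangle>t]-\epsilon. \label{eq:markov}
\end{equation}
Choose $U\in\mathcal U^*$ with $V(U)=V^*$, and put $P=P_U$ and $f=f_U$. For $t<\sqrt{V^*}\,\mathsf Q^{-1}(\epsilon)$, the last expression in \eqref{eq:markov} has a positive limit and does not depend on $\varphi$. Insert this bound in \eqref{eq:red} and integrate over $W$. Since $W_\theta$ is Haar distributed, part (a) follows.

For part (b), put $\varphi=\varphi_I$. Let $\mathcal E$ be the ellipsoid $\mathcal E_D(P)$ of an invariant divergence, and let $h$ be its support function \eqref{eq:hinv}. For invariant tests, the left-hand side of \eqref{eq:red} is $\ln\beta_n$. If the conclusion fails, then \eqref{eq:red} and \eqref{eq:markov} give an $\eta>0$ such that, along a subsequence,
\begin{equation*}
\mathbb E_P[\varphi\,\mathbf 1\{\langle f,G_n\rangle>h(f)-\eta\}]\to0.
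\end{equation*}
Let $g$ be any nonconstant vector. Since $P$ is strictly decreasing, the distributions proportional to $Pe^{sg}$ and $Pe^{-sg}$ are decreasing for small $s>0$. Apply the hypothesis to this diagonal pair. By Proposition~\ref{prop:lf}(b), \eqref{eq:red}, and \eqref{eq:markov},
\begin{equation*}
\mathbb E_P[\varphi\,\mathbf 1\{\langle g,G_n\rangle>h(g)+\eta'\}]\to0\qquad\text{for every }\eta'>0.
\end{equation*}
For any finite set of vectors $g$, the central limit theorem therefore yields
\begin{equation*}
1-\epsilon\le\Pr\bigl[\langle f,G_P\rangle\le h(f)-\eta,\ \langle g,G_P\rangle\le h(g)+\eta'\text{ for all }g\bigr].
\end{equation*}
Let $\eta'\downarrow0$, and let the finite set increase to a countable dense set. We obtain
$1-\epsilon\le\Pr[G_P\in\mathcal E,\ \langle f,G_P\rangle\le h(f)-\eta]<\Pr[G_P\in\mathcal E]=1-\epsilon$,
a contradiction.

\section{Proof of Lemma~\ref{lem:null} and Auxiliary Bounds}
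\label{app:aux}
\subsection{Proof of Lemma~\ref{lem:null}}
The measurement is unitarily invariant, so we may replace $\sigma^{\otimes2n}$ by its unitary average. This average is a mixture of the states $\Pi_\mu/(v_\mu s_\mu)$. Given $\mu$, an outcome thus has probability $\Tr[\Pi_\mu(\Pi_\lambda E_w\otimes\Pi_{\lambda'}E_{w'})]/s_\mu$.

By permutation invariance, the diagonal entries of $\Pi_\mu$ at the words with counts $\mu$ are all equal. They sum to $s_\mu$. Summing the outcome probabilities over $\lambda,\lambda'$ therefore gives the hypergeometric law. Summing instead over $w,w'$ gives at most $v_\lambda s_\lambda v_{\lambda'}s_{\lambda'}/s_\mu\le(2n+k)^{3k^2}e^{-J}$. There are at most $(2n+k)^{k^2}$ pairs $(\lambda,\lambda')$, so the complement of $\mathcal G_n$ has probability at most $(2n+k)^{-k^2}\le1/n$.

\subsection{Auxiliary Bounds}
Fix $(\lambda,\lambda',\mu)\in\mathcal G_n$. Call $(u,u')$ \emph{compatible} if $u+u'=\mu$ and $\Gamma\triangleq\Pi_\lambda E_u\otimes\Pi_{\lambda'}E_{u'}\ne0$. Since $\Pi_{\lambda\lambda'\mu}E_\mu\le(\Pi_\lambda\otimes\Pi_{\lambda'})E_\mu$, fact (F3) gives
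\begin{equation}
M_{\lambda\lambda'ww'}\le\Pi_{\lambda\lambda'\mu}\le v_\mu\sum_{(u,u')\text{ compatible}}\int U^{\otimes2n}\Gamma U^{\dagger\otimes2n}dU. \label{eq:dom}
\end{equation}
In particular, a compatible pair exists. Let $\ell_r\triangleq\sum_{i\le r}(\lambda_i+\lambda_i'-\mu_i)$. By (F2), every compatible pair satisfies
\begin{equation}
\textstyle0\le\sum_{i\le r}(\lambda_i-u_i)\le\ell_r,\qquad0\le\sum_{i\le r}(\lambda'_i-u'_i)\le\ell_r. \label{eq:partial}
\end{equation}
Summation by parts gives
\begin{equation*}
J=n\KL\Bigl(\frac\lambda n\Big\|\frac\mu{2n}\Bigr)+n\KL\Bigl(\frac{\lambda'}n\Big\|\frac\mu{2n}\Bigr)+\sum_{r<k}\ell_r\ln\frac{\mu_r}{\mu_{r+1}}
\end{equation*}
where terms with $\mu_{r+1}=0$ have $\ell_r=0$ and are omitted. All terms are nonnegative, and $J=O(\ln n)$. Pinsker's inequality and $\ln(\mu_r/\mu_{r+1})\ge(\mu_r-\mu_{r+1})/(2n)$ now yield
\begin{equation}
\|\lambda-\mu/2\|_1+\|\lambda'-\mu/2\|_1+\ell_r=O(\sqrt{n\ln n}),\qquad\ell_r(\mu_r-\mu_{r+1})=O(n\ln n). \label{eq:geom}
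\end{equation}
Write $\mathbf L\triangleq L_1^{\otimes n}\otimes L_2^{\otimes n}$, so that $\Tr[U^{\otimes2n}\Gamma U^{\dagger\otimes2n}(\rho_1^{\otimes n}\otimes\rho_2^{\otimes n})]=\|\mathbf L^\dagger\Gamma\|_2^2$.

\begin{lemma}\label{lem:trace}
Fix a partition into intervals, with the notation of Lemma~\ref{lem:block}. Let $\ell$ be the sum of $\ell_r$ over the right endpoints of the intervals. Let $g$ be the largest difference between two entries of $\lambda$, or of $\lambda'$, within one interval. For all large $n$, every $U$, and every compatible pair,
\begin{equation*}
\ln\|\mathbf L^\dagger\Gamma\|_2^2\le2n\ln\tilde F-n\KL(\lambda/n\|\tilde P)-n\KL(\lambda'/n\|\tilde P)+\langle\tilde f,\lambda-\lambda'\rangle+2kg\delta+2\ell\ln n+O(\ln n).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $t$ be the diagonal matrix equal to $n^{-2s}$ on the $s$th interval, and let $\xi$ list the eigenvalues of $t^{1/2}L_1L_1^\dagger t^{1/2}$ in decreasing order. Since $E_u\le t^{-u}t^{\otimes n}$, fact (F2) gives
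\begin{equation*}
\Tr[\Pi_\lambda E_u(L_1L_1^\dagger)^{\otimes n}]\le t^{-u}\Tr[\Pi_\lambda\diag(\xi)^{\otimes n}]\le t^{-u}v_\lambda s_\lambda\xi^\lambda.
\end{equation*}
Write $L_1=NL_0$, where $L_0$ is the block diagonal part of $L_1$. Then $t^{1/2}Nt^{-1/2}=I+O(1/n)$. Up to factors $1+O(1/n)$, the $\xi_i$ are therefore the eigenvalues of the blocks $n^{-2s}B_{1,\mathsf I_s}$, and for large $n$ these are ordered by block.

Within a block, the logarithms of the eigenvalues of $B_{1,\mathsf I}$ differ from $\ln\tilde a$ by numbers that sum to zero and have modulus at most $\delta$. Hence $\xi^\lambda\le Ct^\lambda\tilde a^\lambda e^{kg\delta}$. Multiply this bound by the one for the second sample, and note that $t^{\lambda+\lambda'-\mu}=n^{2\ell}$. The lemma follows from (F1) and from \eqref{eq:tilt} applied to $\tilde a,\tilde b$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:div}}
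\label{app:div}
Suppose $\mu/2n\to P$ with $P$ strictly positive. Under the hypergeometric law, $(w-w')/\sqrt n$ converges in distribution to $G_P$, so $nD(w/n\|w'/n)$ converges in distribution to $A_P(G_P)$. The limiting distribution function is continuous and strictly increasing on $(0,\infty)$. Therefore
\begin{equation}
nr_n(\mu)\to q_D(P). \label{eq:thr}
\end{equation}

\subsection{Upper Bound on $\beta_n$}
The number of outcomes is polynomial in $n$. By \eqref{eq:dom}, for each $n$ there are an accepted outcome with $M_{\lambda\lambda'ww'}\ne0$, a compatible pair, and a unitary $U_n$ such that $\beta_n\le n^{O(1)}\|\mathbf L^\dagger\Gamma\|_2^2$. The pair $(w,w')$ is itself compatible.

Cut $\{1,\dots,k\}$ after each $r$ with $\mu_r-\mu_{r+1}>n^{4/7}$. By \eqref{eq:geom}, $\ell=O(n^{3/7}\ln n)$ and $g=O(n^{4/7})$. Since $\tilde f$ is constant on the intervals, \eqref{eq:partial} gives $\langle\tilde f,\lambda-\lambda'\rangle=\langle\tilde f,w-w'\rangle+O(\ell)$. By Lemma~\ref{lem:block}, $\vartheta\triangleq\ln(F^*/\tilde F)\ge c\delta^4$. Maximizing over $\delta$ shows that $2kg\delta-n\vartheta\le Cn^{3/7}$. Lemma~\ref{lem:trace} now yields
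\begin{equation}
\ln\beta_n+2n\DQ\le-n\vartheta-n\KL(\lambda/n\|\tilde P)+\langle\tilde f,w-w'\rangle+o(\sqrt n). \label{eq:ub}
\end{equation}

Pass to a subsequence that attains $\varlimsup_n(\ln\beta_n+2n\DQ)/\sqrt n$ and along which $U_n\to U$. We may assume that this upper limit is not $-\infty$. Since $\|w-w'\|_1=O(\sqrt{n\ln n})$, inequality \eqref{eq:ub} forces $\vartheta\to0$ and $\KL(\lambda/n\|\tilde P)\to0$. Thus $\delta\to0$, so $(\tilde F,\tilde P,\tilde f)\to(F(U),P_U,f_U)$ and $F(U)=F^*$. Moreover, $\mu/2n$, $w/n$, and $w'/n$ all tend to $P_U$. In particular, $P_U$ is nonincreasing, so $U\in\mathcal U^*$.

The outcome is accepted, so by \eqref{eq:thr} the vectors $(w-w')/\sqrt n$ are bounded and their limit points lie in $\mathcal E_D(P_U)$. By \eqref{eq:ub}, the upper limit is at most $h_D(P_U,f_U)$.

\subsection{Lower Bound on $\beta_n$}
Take $U\in\mathcal U^*$, a zero-sum vector $x$ with $A_{P_U}(x)<q_D(P_U)$, and a strictly decreasing zero-sum vector $y$. Choose integer vectors with sum $n$ such that
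\begin{equation*}
\lambda=nP_U+n^{2/3}y+\tfrac12\sqrt n\,x+O(1),\qquad\lambda'=nP_U+n^{2/3}y-\tfrac12\sqrt n\,x+O(1).
\end{equation*}
For large $n$ these are partitions. The outcome with $(w,w')=(\lambda,\lambda')$ has $J=O(1)$, and by \eqref{eq:thr} it is accepted. By (F3), its probability is $v_\mu s_\lambda s_{\lambda'}\int a(W)^\lambda b(W)^{\lambda'}dW$, where $a(W),b(W)$ are the pivots in the basis $W$.

Restrict the integral to $\|W-U\|\le1/n$. This set has measure $n^{-O(1)}$, and on it the integrand varies by a bounded factor. Since $n\KL(\lambda/n\|P_U)$ and $n\KL(\lambda'/n\|P_U)$ are $O(n^{1/3})$, fact (F1) and \eqref{eq:tilt} give
\begin{equation*}
\ln\beta_n\ge-2n\DQ+\sqrt n\langle f_U,x\rangle-O(n^{1/3}).
\end{equation*}
Taking the supremum over $x$ and $U$ completes the proof of \eqref{eq:gen}. Then \eqref{eq:inv} follows from \eqref{eq:hinv}.

\section{Proof of Theorem~\ref{thm:main}}
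\label{app:main}
Increasing $m_n$ if necessary, assume that $m=m_n$ is an integer with $m\ge n^{2/3}$.

\subsection{Construction}
For an integer $\nu\ge2$, consider the slit annulus
\begin{equation*}
\mathcal K_\nu\triangleq\{z\in\mathbb C\colon\nu^{-k^2}\le|z|\le\nu,\ \arg z\notin(\nu^{-1/2},2\nu^{-1/2})\}.
\end{equation*}
It is compact and has connected complement. By Runge's theorem \cite[Ch.~13]{Rud87}, $-z^{-3}$ is a uniform limit of polynomials on $\mathcal K_\nu$. Hence there is a polynomial $p_\nu(z)=1+z^3\tilde p_\nu(z)$ with $|p_\nu|\le1/4$ on $\mathcal K_\nu$. Choose $C_\nu\ge\max\{e^\nu,\deg p_\nu\}$ such that
\begin{equation}
|p_\nu(z)-1|\le C_\nu|z|^3\ \text{ for }|z|\le2,\qquad\sum_{s\ge0}\frac{|p_\nu^{(s)}(z)|}{s!}\le C_\nu\ \text{ for }|z|\le\nu. \label{eq:Cnu}
\end{equation}
Fix a basis $\Theta_0,\dots,\Theta_{k^2-1}$ of the Hermitian matrices with $\|\Theta_r\|\le1/2$. Put $Z_\nu\triangleq\sum_r\nu^{-r}\Theta_r$, so that $\|Z_\nu\|\le1$.

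\begin{lemma}\label{lem:runge}
Let $\Delta\ne0$. For all large $\nu$, every matrix $\Delta'$ with $\|\Delta'-\Delta\|_2\le\nu^{-k^2}$ satisfies $\Tr[Z_\nu\Delta'^\dagger]\in\mathcal K_\nu$.
\end{lemma}
\begin{IEEEproof}
Let $r\le k^2-1$ be the first index with $\gamma\triangleq\Tr[\Theta_r\Delta^\dagger]\ne0$. Then $\Tr[Z_\nu\Delta'^\dagger]=\gamma\nu^{-r}(1+O(1/\nu))$, with a constant that depends on $\Delta$. The modulus eventually lies in $[\nu^{-k^2},\nu]$. The argument is $\arg\gamma+O(1/\nu)$, which eventually avoids the slit, both when $\arg\gamma=0$ and when $\arg\gamma\ne0$.
\end{IEEEproof}

Let $\nu=\nu_n\to\infty$ so slowly that
\begin{equation}
C_\nu^3\,m/n\to0. \label{eq:slow}
\end{equation}
Write $p=p_\nu$ and $Z=Z_\nu$, and let a superscript $(l)$ denote action on site $l$. Define
\begin{equation*}
S\triangleq\frac1n\sum_{l=1}^n\bigl(Z^{(l)}-Z^{(n+l)}\bigr),\quad\Phi\triangleq p(S)^m,\quad\Pi\triangleq\sum_{\mathcal G_n}\Pi_{\lambda\lambda'\mu},\quad
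T_n\triangleq\frac{\Phi\Pi\Phi^\dagger}{\max\{1,\|\Phi\Pi\|^2\}}.
\end{equation*}
Then $0\le T_n\le I$.

\subsection{Type-I Error}
Let $Q_t$ be the spectral projector of $S$ for $\{|S|\ge t\}$. Measuring $Z$ at every site of the state $\Pi_\mu/(v_\mu s_\mu)$ gives exchangeable outcomes in $[-1,1]$. The $n$ differences between sites $l$ and $n+l$ are thus invariant in law under independent sign changes. Hoeffding's inequality gives $\Tr[\Pi_\mu Q_t]\le2v_\mu s_\mu e^{-nt^2/8}$.

The operator $\Pi_{\lambda\lambda'\mu}Q_t\Pi_{\lambda\lambda'\mu}$ commutes with the permutations within each sample. Each of its nonzero eigenvalues therefore has multiplicity at least $s_\lambda s_{\lambda'}$. On $\mathcal G_n$, fact (F1) gives $s_\mu\le n^{O(1)}s_\lambda s_{\lambda'}$, so
\begin{equation*}
\|Q_t\Pi_{\lambda\lambda'\mu}\|^2\le\frac{\Tr[\Pi_\mu Q_t]}{s_\lambda s_{\lambda'}}\le n^{O(1)}e^{-nt^2/8}.
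\end{equation*}
Summing over $\mathcal G_n$ yields $\|Q_t\Pi\|\le n^{O(1)}e^{-nt^2/16}$.

The operator $S$ has at most $(n+1)^{2k}$ distinct eigenvalues $t$, all in $[-2,2]$. By \eqref{eq:Cnu}, $|p(t)^m-1|\le e^{C_\nu m|t|^3}-1$. For $|t|\le n^{-1/3}$, this is at most $e^{C_\nu m/n}-1$. For the other eigenvalues and large $n$, it is at most $e^{nt^2/32}$, by \eqref{eq:slow}. Hence
\begin{equation*}
\|(\Phi-I)\Pi\|\le e^{C_\nu m/n}-1+n^{O(1)}e^{-n^{1/3}/32}\to0.
\end{equation*}
It follows that $\|T_n-\Pi\|\to0$. Since $\alpha_n(\Pi)\le1/n$ by Lemma~\ref{lem:null}, part (a) holds.

\subsection{The Action of $\Phi$ Under an Alternative}
Fix an alternative. By $T_n\le\Phi\Pi\Phi^\dagger$ and \eqref{eq:dom}, for each $n$ there are a triple in $\mathcal G_n$, a compatible pair, and a unitary $U$ such that
\begin{equation}
\beta_n\le n^{O(1)}\|\mathbf L^\dagger U^{\dagger\otimes2n}\Phi U^{\otimes2n}\Gamma\|_2^2=n^{O(1)}\|p(Y)^m\mathbf L^\dagger\Gamma\|_2^2. \label{eq:conj}
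\end{equation}
Here $Y$ is obtained from $S$ by a similarity transformation:
\begin{equation*}
Y\triangleq\frac1n\sum_{l=1}^n\bigl(Y_1^{(l)}-Y_2^{(n+l)}\bigr),\qquad Y_j\triangleq L_j^\dagger U^\dagger ZU(L_j^\dagger)^{-1}.
\end{equation*}
The states have full rank, so $\|Y_j\|_2\le C$. Define
\begin{align*}
\hat\Delta&\triangleq U\bigl(L_1\diag(\lambda/n)L_1^{-1}-L_2\diag(\lambda'/n)L_2^{-1}\bigr)U^\dagger\\
z&\triangleq\frac1n\sum_i\bigl(\lambda_i(Y_1)_{ii}-\lambda_i'(Y_2)_{ii}\bigr)=\Tr[Z\hat\Delta^\dagger].
\end{align*}
We show that $Y$ is close to the scalar $z$ on all vectors that arise in \eqref{eq:conj}.

For counts $y$ with $\Pi_\lambda E_y\ne0$, define the \emph{depth} as $\sum_ii(y_i-\lambda_i)=\sum_{r<k}\sum_{i\le r}(\lambda_i-y_i)$. Each inner sum is nonnegative by (F2). Let $\mathcal W_d$ be the sum of the ranges of $\Pi_\lambda E_y\otimes\Pi_{\lambda'}E_{y'}$ over all $y,y'$ whose depths, relative to $\lambda$ and $\lambda'$, are at most $d$.

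An upper triangular matrix never increases a letter. By \eqref{eq:partial} and \eqref{eq:geom}, the range of $\mathbf L^\dagger\Gamma$ therefore lies in $\mathcal W_d$ with $d=O(\sqrt{n\ln n})$, and hence in $\mathcal W_m$ for large $n$. The operator $Y$ commutes with $\Pi_\lambda\otimes\Pi_{\lambda'}$ and changes one letter at a time, so $Y\mathcal W_d\subseteq\mathcal W_{d+k}$.

If $y$ has depth at most $d$, then $\sum_i\lambda_i(\lambda_i-y_i)=\sum_{r<k}(\lambda_r-\lambda_{r+1})\sum_{i\le r}(\lambda_i-y_i)\le nd$. For a unit vector $\psi\in\mathcal W_d$, fact (F4) applied to the first sample thus gives
\begin{equation*}
\sum_{i,i'}\bigl\|(X_{ii'}-\lambda_i\mathbf 1\{i=i'\})\psi\bigr\|^2\le kn+2\sum_i\lambda_i\bigl(\lambda_i-\psi^\dagger X_{ii}\psi\bigr)\le n(k+2d).
\end{equation*}
The same bound holds for the second sample. By the Cauchy--Schwarz inequality,
\begin{equation}
\|(Y-z)\psi\|\le C\sqrt{(k+2d)/n}. \label{eq:weak}
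\end{equation}

Expand each of the $m$ factors as $p(Y)=\sum_sp^{(s)}(z)(Y-z)^s/s!$. Starting from $\mathcal W_m$, all vectors that occur lie in $\mathcal W_d$ with $d=m+kmC_\nu$. On this space, the bound in \eqref{eq:weak} is at most $\eta_n\triangleq C\sqrt{C_\nu m/n}$, and $C_\nu\eta_n\to0$ by \eqref{eq:slow}. For large $n$, we have $|z|\le\nu$ and $\eta_n\le1$. By \eqref{eq:Cnu}, each factor then multiplies the norm by at most $|p(z)|+C_\nu\eta_n$. Applying this to every column of $\mathbf L^\dagger\Gamma$ gives
\begin{equation}
\|p(Y)^m\mathbf L^\dagger\Gamma\|_2\le(|p(z)|+C_\nu\eta_n)^m\,\|\mathbf L^\dagger\Gamma\|_2. \label{eq:prod}
\end{equation}

\subsection{Type-II Error}
For a unitary $U$ and nonincreasing probability vectors $R,R'$, put
\begin{equation*}
\Psi(U,R,R')\triangleq F^*-F(U)+\tfrac12\|R-P_U\|_1^2+\tfrac12\|R'-P_U\|_1^2\ge0.
\end{equation*}
Apply Lemma~\ref{lem:trace} with the partition into singletons, for which $\delta=0$ and $\ell=O(\sqrt{n\ln n})$. Use \eqref{eq:geom}, Pinsker's inequality, and $2\ln(F^*/F)\ge F^*-F$. Together with \eqref{eq:conj} and \eqref{eq:prod}, this yields
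\begin{equation}
\ln\beta_n+2n\DQ\le-n\Psi(U,\lambda/n,\lambda'/n)+2m\ln\bigl(|p(z)|+C_\nu\eta_n\bigr)+O(\sqrt n\ln^{3/2}n). \label{eq:final}
\end{equation}
For large $n$, the second term is at most $2m\ln(C_\nu+1)\le2mC_\nu=o(n)$. This proves part (b).

Now assume the hypotheses of part (c). By Proposition~\ref{prop:lf}(c), the set $\mathcal D\triangleq\{\Delta_U\colon U\in\mathcal U^*\}$ is finite and does not contain zero. We use the {\L}ojasiewicz inequality \cite[Cor.~2.6.7]{BCR98}: if $g_1,g_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $g_2$ vanishes wherever $g_1$ does, then $|g_1|\ge c|g_2|^N$ for some $c>0$ and some positive integer $N$.

Regard $\hat\Delta$ as a function of $(U,R,R')$ by replacing $(\lambda/n,\lambda'/n)$ with $(R,R')$. Cholesky factors are continuous semialgebraic functions of a positive-definite matrix, so $\Psi$ and the Hilbert--Schmidt distance $\operatorname{dist}(\hat\Delta,\mathcal D)$ are continuous and semialgebraic. If $\Psi=0$, then $U\in\mathcal U^*$ and $\hat\Delta=\Delta_U$. Hence
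\begin{equation}
\Psi\ge c\operatorname{dist}(\hat\Delta,\mathcal D)^N \label{eq:loj}
\end{equation}
with $c$ and $N$ depending only on the alternative. For large $n$, there are two cases.
\begin{itemize}
\item If $\operatorname{dist}(\hat\Delta,\mathcal D)\le\nu^{-k^2}$, then Lemma~\ref{lem:runge}, applied to the finitely many elements of $\mathcal D$, gives $z\in\mathcal K_\nu$. Thus $|p(z)|+C_\nu\eta_n\le1/4+o(1)\le1/e$.
\item Otherwise, \eqref{eq:loj} and $C_\nu\ge e^\nu$ give $n\Psi\ge cn\nu^{-Nk^2}\ge n/C_\nu$. By \eqref{eq:slow}, this exceeds $2mC_\nu+2m$.
\end{itemize}
In both cases, the first two terms on the right of \eqref{eq:final} sum to at most $-2m$. The last term is $o(m)$ because $m\ge n^{2/3}$. This proves \eqref{eq:main}. The final assertion of the theorem follows from Proposition~\ref{prop:lf}(d), since the commuting pairs form a null set.

\end{document}
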